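# k-center Clustering (with Outliers) on a Random Partition: Ratio 3 in Every Metric Space

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard 2-round MapReduce strategy for $k$-center splits the $n$ input points into subsets, extracts a coreset from each, and clusters the union of the coresets. Under adversarial placement of the points, the best ratio it can achieve in general metric spaces is 4. Ceccarello, Pietracaprina and Pucci obtained better ratios with coresets exponential in the doubling dimension, and they used a random partition to spread the outliers. We ask whether the random partition can replace the assumption on the dimension.

We show that, for algorithms which succeed with high probability, it lowers the threshold from 4 to exactly 3. In every metric space, local memory $\tilde O((\sqrt{nk}+kz)/\varepsilon)$ suffices for a $(3+\varepsilon)$-approximation with $k$ centers and $z$ outliers, using exhaustive search in the second round. Without outliers, a simple polynomial-time algorithm attains the same ratio with probability $1-\delta$ from coresets of size $O_\varepsilon(k^2/\delta)$. Conversely, any ratio below 3 requires coresets of size $\Omega(k^2/\delta)$, or else a constant fraction of the input, regardless of running time.

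## 1 Introduction

Center-based clustering summarizes a dataset by a few representative points. In the *$k$-center* problem, the input is a set $S$ of $n$ points of a metric space, and the goal is to choose at most $k$ of them, the *centers*, minimizing the largest distance from a point to its nearest center. A handful of noisy points can determine this objective. For this reason one also studies the problem *with $z$ outliers*, where the $z$ farthest points are ignored.

When $S$ does not fit in one machine, a common remedy is to partition it, let each machine select a small *coreset* from its own points, and compute the centers from the union of the coresets. We call such a strategy a *partition algorithm*. Each input point is read by one machine, and the machines never interact. In this paper we determine how accurate partition algorithms can be in general metric spaces when the partition is random.

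### 1.1 Related work

Sequentially, ratio 2 is attainable in polynomial time both without outliers [11, 13] and with outliers [5], and it is optimal unless P = NP. The result of [5] improves the greedy 3-approximation of [6].

Malkomes et al. [16] gave partition algorithms with ratio 4 for $k$-center (see also [17]) and ratio 13 for $k$-center with outliers. Chiplunkar, Kale and Natarajan Ramamoorthy [7] proved that 4 is optimal under adversarial placement: to do better, the machines must forward a constant fraction of their points, even if running time is unlimited.

Ceccarello, Pietracaprina and Pucci [4] avoid this barrier in spaces of small doubling dimension $D$. They obtain ratio $2+\varepsilon$ with local memory $O(\sqrt{nk}\,(4/\varepsilon)^D)$. With outliers and a random partition, they obtain ratio $3+\varepsilon$ with high probability, using local memory
$$O\big((\sqrt{n(k+\log n)}+z)(24/\varepsilon)^D\big).$$
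Related constructions and smaller memory bounds appear in [1, 9, 10], all exponential in $D$. In [4, 9], the random partition serves to bound the number of outliers per machine and does not affect the ratio.

Random partitions are known to improve the ratio for submodular maximization [3, 18] and for matching and vertex cover [2], where the resulting summaries are called *randomized composable coresets*. We know of no such result for $k$-center.

With more rounds of communication, ratio $2+\varepsilon$ is attainable in general metrics [12, 14]. Our lower bound does not apply to algorithms that use more rounds or replicate points across machines.

### 1.2 Our contribution

The randomized algorithm of [4] relies on both low dimension and a random partition. We ask what the second ingredient achieves without the first. For a random partition into $\ell$ subsets and an arbitrary metric, we prove the following results.

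- A polynomial-time algorithm for $k$-center attains ratio $3+\varepsilon$ with probability $1-\delta$, using coresets of size $O(k^2\delta^{-1}\varepsilon^{-1}\log(2/\varepsilon))$ (Theorem 1).
- An algorithm for $k$-center with $z$ outliers attains ratio $3+\varepsilon$ with probability $1-1/n$, using coresets of size $O(k(1+z/\ell)\varepsilon^{-1}\log^7 n)$. Its second round takes exponential time (Theorem 2).
- Already for $z=0$, attaining any ratio below 3 with a small failure probability $\delta$ requires coresets of size $\Omega(\min\{n/\ell,\,k^2/\delta\})$ (Theorem 3 and Corollary 3).

To our knowledge, these are the first partition algorithms with sublinear memory and ratio below 4 in general metrics. The constant 3 is optimal among algorithms with coresets of size $o(n/\ell)$ that succeed with high probability. It is also optimal among those with coresets of size $o(k^2)$ that fail with a small constant probability. The coresets have to be designed for the purpose: the farthest-first coresets of [4, 16], cut off at any fixed size, retain ratio 4 on a random partition (Section 4).

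A solution computed on a random sample covers most points. The difficulty is that $k$-center must cover all of them, and a machine cannot tell which of its points are missed by a solution computed elsewhere. Our first algorithm protects only the $k$ optimal centers, by forwarding every point that is likely to be missed. Our second algorithm gives each unforwarded point many independent chances of being covered.

We use several classical tools: the threshold greedy algorithm [13], the removal of heavy balls [6], the fact that few points violate a solution computed on a sample [8, 15], and symmetrization [19]. As in [7], the lower bound hides special points among equidistant ones and combines independent copies.

**Organization of the paper.** Section 2 fixes the notation and the model. Section 3 presents the two algorithms, Section 4 proves the lower bound, and Section 5 lists what remains open.

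## 2 Preliminaries

Let $d$ be the distance function, and let $d(x,X)=\min_{y\in X}d(x,y)$, with $d(x,\emptyset)=\infty$. Write $\mathrm{ball}(x,r)=\{y\in S: d(x,y)\le r\}$.

Fix an optimal solution, with radius $r^*$, centers $O$ and outliers $Z$. Partition $S\setminus Z$ into clusters $C_o\subseteq \mathrm{ball}(o,r^*)$, for $o\in O$. We assume that the points are distinct, that $n\ge3$ and that $k+z<n$, so $r^*>0$.

Given $\varepsilon\in(0,1]$, let $\hat\varepsilon=\varepsilon/4$. A *scale* is an integer power of $1+\hat\varepsilon$, and $\hat r$ is the smallest scale that is at least $r^*$. The algorithms know neither $r^*$ nor $\hat r$.

The GMM algorithm [11], run on a set $X$, starts from one point and repeatedly adds the point farthest from those already selected. Unless stated otherwise, a fixed order on $S$ determines the first point and breaks ties. Let $\rho^j(X)$ be the largest distance from a point of $X$ to the first $j$ selected points. Let $G(X)$ be the set of the first $k$ selected points, and let $\rho(X)=\rho^k(X)$. If $|X|\le k$, then $G(X)=X$ and $\rho(X)=0$.

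**Lemma 1** ([11]). *The first $j+1$ points selected by GMM are at mutual distance at least $\rho^j(X)$. If $X\cap Z=\emptyset$, then $X$ has no $k+1$ points at mutual distance greater than $2r^*$, and $\rho(X)\le 2r^*$.*

*Proof.* The $(i+1)$-st point is at distance $\rho^i(X)$ from its predecessors, and $\rho^i(X)$ is nonincreasing in $i$. Among any $k+1$ points outside $Z$, two lie in the same cluster. ∎

### 2.1 Computational framework

A partition algorithm is a 2-round MapReduce algorithm of the following form. Each point is assigned, uniformly and independently, to one of $\ell\le n$ subsets $S_1,\dots,S_\ell$.

1. In the first round, reducer $i$ receives $S_i$ and may evaluate distances within $S_i$. It emits a coreset $T_i\subseteq S_i$ and some auxiliary information.
2. In the second round, one reducer receives $T=\bigcup_i T_i$ and the auxiliary information. It may evaluate distances within $T$, and it outputs the centers.

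As in [7], points are opaque identifiers, so these evaluations are the only access to the metric. In our algorithms the auxiliary information fits within the stated size bounds. In the lower bound it may be arbitrarily long, and the reducers may share random bits.

The *local memory* is the largest space used by a reducer. An event holds *with high probability* if its probability is at least $1-1/n$. By the Chernoff bound, all $S_i$ have size $O(n/\ell+\log n)$ with probability at least $1-n^{-3}$.

## 3 MapReduce algorithms

Subsection 3.1 gives the polynomial-time algorithm for $k$-center. Subsection 3.2 gives the algorithm that handles outliers and succeeds with high probability.

### 3.1 MapReduce algorithm for k-center

Here $z=0$. For a sequence $\sigma$ of points and a scale $r$, the procedure $\mathrm{Scan}(\sigma,r)$ reads $\sigma$ and keeps each point that is farther than $2r$ from all points kept before it. If it keeps $k+1$ points, it stops, and we say that it *overflows*. By Lemma 1, it does not overflow when $r\ge r^*$.

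Fix $\delta\in(0,1)$ and let $t=\lceil k/\delta\rceil$. In the first round, reducer $i$ computes $\rho_i=\rho(S_i)$ and draws independent uniform orderings $\sigma_i^0,\dots,\sigma_i^t$ of $S_i$. Its coreset $T_i$ consists of:

- the set $G(S_i)$;
- the points kept by $\mathrm{Scan}(\sigma_i^0,r)$, for all scales $r\ge\rho_i/2$;
- the points kept by $\mathrm{Scan}(\sigma_i^j,r)$, for $1\le j\le t$ and all scales $r\in[\rho_i/4,\ \rho_i/\hat\varepsilon]$.

The reducer emits $T_i$ in the order $\sigma_i^0$, together with $\rho_i$ and $|S_i|$.

Let $i^*$ be the first index for which $|S_i|$ is largest. In the second round, the lists are concatenated into one sequence $\sigma_T$, starting with $T_{i^*}$. The reducer finds the smallest scale $\tilde r\ge\max_i\rho_i/2$ at which $\mathrm{Scan}(\sigma_T,\tilde r)$ does not overflow, and outputs the set $X$ of points kept. (If all $\rho_i$ are zero, then $T=S$ and all sufficiently small scales overflow.) By Lemma 1, $\tilde r\le\hat r$.

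The analysis rests on the fact that a point which survives the scan of another subset is likely to be kept in some scan of its own subset. We prove this in abstract form. Let $V$ be a finite set, and declare some sequences of distinct elements of $V$ to be *blocking*. We require that the empty sequence is not blocking, and that every extension of a blocking sequence is blocking.

**Lemma 2.** *Let $|V|=m+m'$ with $m\ge m'$, and let $o\notin V$. Let $R$ be a uniform $m'$-subset of $V$. Given $R$, draw independently a uniform ordering $\alpha$ of $V\setminus R$ and $t$ uniform orderings of $R\cup\{o\}$. The probability that $\alpha$ is not blocking, while in each of the $t$ orderings the elements preceding $o$ form a blocking sequence, is less than $1/t$.*

*Proof.* Let $A$ be the event that $\alpha$ is not blocking. Let $a=a(R)>0$ be the probability, given $R$, that the elements preceding $o$ in a uniform ordering of $R\cup\{o\}$ do not form a blocking sequence. Since $(1-a)^t\le 1/(eta)$, it suffices to prove that
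$$\mathbb E[\mathbf 1_A/a]\le 2. \tag{1}$$

For a sequence $\tau$, let $\nu(\tau)$ be the number of its non-blocking prefixes, including the empty one. Draw a further uniform ordering $\sigma$ of $R$. Inserting $o$ at a uniform position shows that $\mathbb E[\nu(\sigma)\mid R]=(m'+1)a$.

We cut $\sigma$ into pieces. Set $\tau_1=\sigma$. While $\tau_j$ is blocking, remove its shortest blocking prefix, which has length $\nu(\tau_j)$, and call the remainder $\tau_{j+1}$. Let $\tau_N$ be the first remainder that is not blocking. Since $\nu(\tau_N)=|\tau_N|+1$, we have
$$\sum_{j=1}^N\nu(\tau_j)=m'+1. \tag{2}$$

We first bound $N$ from below. Condition on $R$, on $N\ge j$, and on the first $j-1$ pieces. Then $\tau_j$ is uniformly ordered, so it has the same distribution as its reversal. That reversal is a prefix of the reversal $\bar\sigma$ of $\sigma$. Hence
$$\mathbb E[\nu(\tau_j)\mathbf 1_{N\ge j}\mid R]\le\mathbb E[\nu(\bar\sigma)\mid R]=(m'+1)a .$$
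By (2) and Markov's inequality, $\Pr[N\le j\mid R]\le ja$. Therefore
$$\mathbb E[N\mid R]\ge\sum_{j\ge0}\max\{0,1-ja\}\ge\frac1{2a}. \tag{3}$$

Next we bound $N$ from above on the event $A$. The concatenation $\sigma\alpha$ is a uniform ordering of $V$. Condition on $N>j$ and on the first $j$ pieces, but not on $R$. The rest of $\sigma\alpha$ is uniformly ordered. So its last $m$ elements, which form $\alpha$, have the same distribution as its first $m$ elements. The sequence $\tau_{j+1}$ is a prefix of these first $m$ elements, because $m'\le m$. If they are not blocking, then neither is $\tau_{j+1}$, and $N=j+1$. Thus
$$\Pr[A\text{ and }N>j]\le\Pr[N=j+1].$$
Summing over $j\ge0$ gives $\mathbb E[\mathbf 1_AN]\le1$. Since $A$ and $N$ are independent given $R$, inequality (1) follows from (3). ∎

**Lemma 3.** *With probability at least $1-\delta$, either $\tilde r\le 3r^*/4$, or $d(o,X)\le(2+\hat\varepsilon)\hat r$ for every $o\in O$.*

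*Proof.* Let $W$ be the set of scales in $(3r^*/4,\hat r]$, and fix $o\in O$. Call a sequence $\sigma$ of points of $S\setminus\{o\}$ blocking if, for every $r\in W$, $\mathrm{Scan}(\sigma o,r)$ does not keep $o$. This notion meets the two requirements above.

Let $S_i$ be the subset containing $o$. Call $o$ *unlucky* if $i\ne i^*$, the sequence $\sigma^0_{i^*}$ is not blocking, and the points preceding $o$ form a blocking sequence in each of $\sigma_i^1,\dots,\sigma_i^t$. Condition on $i$, on the sizes of all subsets, and on $V=(S_i\cup S_{i^*})\setminus\{o\}$. If $i\ne i^*$, Lemma 2 applies with $m=|S_{i^*}|$ and $m'=|S_i|-1$. Hence, with probability at least $1-k/t\ge1-\delta$, no optimal center is unlucky.

Suppose that $\tilde r\in W$ and that $o$ is not unlucky. Every point of $T$ is within $2\tilde r$ of $X$. Moreover, $T_{i^*}$ contains all points kept by $\mathrm{Scan}(\sigma^0_{i^*},\tilde r)$ and is read first, in the same order. So this scan does not overflow, and $X$ contains its output. In particular, $d(o,X)\le2\tilde r$ if $i=i^*$ or if $\sigma^0_{i^*}$ is blocking.

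Otherwise, $\mathrm{Scan}(\sigma_i^j,r)$ keeps $o$ for some $j\ge1$ and some $r\in W$. There are two cases.

- If $\rho_i>\hat\varepsilon\hat r$, then $W\subseteq[\rho_i/4,\rho_i/\hat\varepsilon]$, because $\rho_i\le2r^*$. Hence $o\in T$ and $d(o,X)\le 2\tilde r$.
- If $\rho_i\le\hat\varepsilon\hat r$, then $o$ is within $\hat\varepsilon\hat r$ of $G(S_i)\subseteq T$. Hence $d(o,X)\le\hat\varepsilon\hat r+2\tilde r$. ∎

**Lemma 4.** *Each $T_i$ can be computed by one run of GMM and $O((k/\delta)\varepsilon^{-1}\log(2/\varepsilon))$ scans.*

*Proof.* If $\rho_i=0$, then $T_i=G(S_i)$, so assume $\rho_i>0$. The orderings $\sigma_i^1,\dots,\sigma_i^t$ require $O(t\varepsilon^{-1}\log(2/\varepsilon))$ scans. For $\sigma_i^0$, the outputs at two consecutive scales $r<r'$ can differ only if some distance within $S_i$ lies in $(2r,2r']$. We show that this happens at few scales.

Write $\rho^j=\rho^j(S_i)$. Let $u,v\in S_i$ be at distance $\Delta\ge4\rho_i$, and let $j\le k$ be the smallest index with $\rho^j\le\Delta/4$. Among the first $j$ points selected by GMM, those nearest to $u$ and to $v$ are at a mutual distance in $[\Delta/2,3\Delta/2]$. Hence $j\ge2$, and Lemma 1 gives $\Delta/4<\rho^{j-1}\le3\Delta/2$.

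So every distance of at least $\rho_i$ lies in one of the $k$ intervals $[2\rho^j/3,4\rho^j]$, for $1\le j\le k$. Each interval accounts for $O(1/\varepsilon)$ scales. ∎

**Theorem 1.** *For every metric space and every $\ell$, the above algorithm runs in polynomial time, emits coresets of size $O(k^2\delta^{-1}\varepsilon^{-1}\log(2/\varepsilon))$, and returns a $(3+\varepsilon)$-approximation for $k$-center with probability at least $1-\delta$.*

*Proof.* Each scan keeps at most $k+1$ points, so Lemma 4 bounds the coreset size and the time of the first round. The second round needs to try only the $O(|T|^2)$ scales at which the outcome of the scan can change.

If $\tilde r\le3r^*/4$, then each point of $S_i$ is within $\rho_i+2\tilde r\le4\tilde r\le3r^*$ of $X$. In the other case of Lemma 3, each point is within
$$r^*+(2+\hat\varepsilon)(1+\hat\varepsilon)r^*\le(3+\varepsilon)r^*$$
of $X$. ∎

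Choosing $\ell=\lceil\sqrt n/k\rceil$ gives the following bound.

**Corollary 1.** *For constant $\varepsilon$ and $\delta$, the algorithm uses local memory $O(k\sqrt n)$ with high probability.*

### 3.2 MapReduce algorithm for k-center with z outliers

We summarize a sample by two kinds of points. A *proxy* represents the points within distance $r$ of it, and a *landmark* represents those within distance $2r$. To reach radius $3r$, it suffices to place centers within $2r$ of the proxies and within $r$ of enough landmarks. We will arrange that every optimal cluster either has its center in $T$ or contains only a few landmarks.

Set
$$L=\lceil4\log_2n\rceil,\qquad t=4L^2,\qquad\theta=\frac1{24kL},\qquad q=\frac{\ell}{2t(\ell+z)}.$$

In the first round, each reducer forms $t$ *blocks*, each of which is a pair $(B,B')$ of subsets of $S_i$. Every point of $S_i$ independently joins at most one of these $2t$ subsets, each with probability $q$.

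Blocks are processed by the following procedure, with fresh random bits in every run. During a run, a point $x\in S$ is *heavy* if $|\mathrm{ball}(x,r)\cap U|\ge\theta|U|$ for the current set $U$.

> **Algorithm** $\mathrm{Peel}(B,B',r)$
>
> Set $U\leftarrow B$, $F\leftarrow\emptyset$, $\Lambda\leftarrow\emptyset$. While $U\neq\emptyset$:
>
> 1. If some point of $B\cup B'$ is heavy, add the first such point $x$ to $F$, and remove $\mathrm{ball}(x,r)$ from $U$.
> 2. Otherwise, if $|\Lambda|=k$, fail.
> 3. Otherwise, draw $v$ uniformly from $U$, add it to $\Lambda$, and remove $\mathrm{ball}(v,2r)$ from $U$.
>
> Return the proxies $F$ and the landmarks $\Lambda$.

The landmarks of a run are at mutual distance greater than $2r$. Step 1 multiplies $|U|$ by at most $1-\theta$, so a run selects at most
$$h=k+1+\lceil\theta^{-1}\ln n\rceil=O(kL^2)$$
points.

The *summary* of a block at scale $r$ is defined as follows.

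- If $r\ge\rho(B)$, it is $(F,\Lambda)=(G(B),\emptyset)$.
- If $\rho(B)/2\le r<\rho(B)$, the reducer runs $\mathrm{Peel}(B,B',r)$. If the run succeeds, the summary is its output.
- In all other cases, the block has no summary at scale $r$.

Thus each block requires $O(1/\varepsilon)$ runs. A point $x\in S$ *violates* the block if at least one of the following holds:

- **(V1)** $d(x,G(B))>\rho(B)$.
- **(V2)** Some successful run, at a scale $r$, ends with $d(x,F)>r$ and $d(x,\Lambda)>2r$.
- **(V3)** In some successful run, $x$ is heavy at a moment when a landmark is drawn.

The coreset $T_i$ consists of the points in the summaries of the blocks of $S_i$, and of all points of $S_i$ that violate one of these blocks. The summaries and the values $\rho(B)$ are emitted as well.

In the second round, the reducer looks for a *plan* at scale $r$, which consists of:

- a set $J$ of $t-L$ blocks of $S_1$, each having a summary at scale $r$;
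- a set $Z'\subseteq T$ of at most $z$ points, disjoint from these summaries;
- a partition of $T\setminus Z'$ into at most $k$ nonempty groups, each designated *centered* or *light*.

A centered group must lie within distance $r$ of some point of $T$. A light group must have diameter at most $2r$ and contain at most $2L$ landmarks. In a plan, proxies and landmarks always mean those of the scale-$r$ summaries of the blocks in $J$.

The reducer finds a plan of smallest scale by exhaustive search, and fails if there is none. Only finitely many scales need to be distinguished, and the search takes space linear in the reducer's input. It then opens one center per group:

- for a centered group, a point of $T$ within distance $r$ of the whole group;
- for a light group, one of its landmarks chosen uniformly and independently, or any of its points if it has no landmark.

We first collect the properties of the blocks that the analysis needs.

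**Lemma 5.** *With probability at least $1-3n^{-3}$, all of the following hold.*

*(a) Every point of $S\setminus T$ violates at most $L$ blocks of $S_1$.*

*(b) At most $L$ blocks of $S_1$ contain a point of $Z$.*

*(c) For every $o\in O$, at most $L$ blocks of $S_1$ have a run at scale $\hat r$ that draws a landmark from $C_o$ while $o$ is not heavy.*

*Proof.* (a) Fix $x\in S$. Condition on the subset $S_i$ containing $x$, and on which half of which block it joins, if any. If $x\notin T$, then $x$ violates no block of $S_i$, which settles the case $i=1$.

For $i\ne1$, take $t-1$ blocks of $S_i$ that do not contain $x$, together with the $t$ blocks of $S_1$. Every other point independently joins each half of each of these blocks with the same probability $q/\ell$. So these $2t-1$ blocks, with their random bits, are exchangeable. Given that $x$ violates exactly $y$ of them, with $L<y\le t$, the probability that all $y$ belong to $S_1$ is
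$$\prod_{j=0}^{y-1}\frac{t-j}{2t-1-j}\le2^{-(y-1)}\le2^{-L}\le n^{-4}.$$
Now take a union bound over $x$.

(b) Each outlier independently joins a block of $S_1$ with probability $1/(\ell+z)$. The probability that at least $L+1$ of them do is at most
$$\binom z{L+1}(\ell+z)^{-(L+1)}\le\frac1{(L+1)!}\le2^{-L}.$$

(c) Condition on the contents of the blocks. A draw made while $o$ is not heavy falls in $C_o\subseteq\mathrm{ball}(o,\hat r)$ with probability less than $\theta$. A run makes at most $k$ draws, and different runs are independent. So the claim fails for $o$ with probability at most
$$\binom tL(k\theta)^L\le(etk\theta/L)^L=(e/6)^L\le2^{-L}.$$
Now take a union bound over $o$. ∎

The next two lemmas show that every plan yields a good solution and that a plan exists at scale $\hat r$.

**Lemma 6.** *Assume (a), and fix any plan at any scale $r$. With probability at least $1-n^{-3}$ over the choice of centers, every point of $S\setminus Z'$ is within $3r$ of a center.*

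*Proof.* Every point of $T\setminus Z'$, including every proxy, is within $2r$ of the center opened for its group.

Let $x\in S\setminus T$. By (a), at least $t-2L$ blocks of $J$ are not violated by $x$. Each of them has a proxy within $r$ of $x$ or a landmark within $2r$ of $x$. If there is such a proxy, or such a landmark in a centered group, then $x$ is within $3r$ of a center.

Otherwise, since the blocks are disjoint, at least $t-2L$ distinct landmarks within $2r$ of $x$ lie in light groups. Let $a_j$ be their number in the $j$-th light group. The probability that none is opened is at most
$$\prod_j\Big(1-\frac{a_j}{2L}\Big)\le\exp\Big(-\frac{t-2L}{2L}\Big)\le e^{-L}\le n^{-4}.$$
A union bound over $x$ completes the proof. ∎

**Lemma 7.** *If (a), (b) and (c) hold, then there is a plan at scale $\hat r$.*

*Proof.* By (b), we can choose a set $J$ of $t-L$ blocks of $S_1$ that contain no outliers. For each of them, Lemma 1 gives $\rho(B)/2\le\hat r$. A run at scale $\hat r$ cannot fail on such a block, since its $k$ landmarks and any remaining point of $U$ would be at mutual distance greater than $2\hat r$. So these blocks have summaries at scale $\hat r$, and the summaries avoid $Z$.

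Let $Z'=Z\cap T$, and take the nonempty sets $C_o\cap T$ as groups. If $o\in T$, the group is centered.

Suppose that $o\notin T$. The group has diameter at most $2\hat r$, so it contains at most one landmark from each block. By (a), at most $L$ of its landmarks come from blocks that $o$ violates. Every other landmark was drawn while $o$ was not heavy, by (V3). By (c), the group contains at most $L$ of those. Hence it is light. ∎

**Lemma 8.** *With probability at least $1-n^{-3}$, every coreset has size $O(k(1+z/\ell)\varepsilon^{-1}L^7)$.*

*Proof.* Condition on $S_i$, and fix one of its blocks $(B,B')$. A *transcript* consists of a radius $r$ and a sequence of at most $h$ points of $S_i$, each marked as a proxy or a landmark. We identify two radii if they define the same balls of radius $r$ and $2r$ within $S_i$. There are then at most $K=n^2(2n+1)^h$ transcripts. Let
$$w=q^{-1}\ln(2Kn^3\ell t)=O(hL/q).$$

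Each transcript determines the set $\{x\in S_i: d(x,F)>r,\ d(x,\Lambda)>2r\}$, without reference to $B$. A fixed set of at least $w$ points avoids $B$ with probability at most $e^{-qw}$. The points of $S_i$ satisfying (V2) for a given run form one of these sets. So do the points satisfying (V1), with $F=G(B)$, $\Lambda=\emptyset$ and $r=\rho(B)$. In both cases the set avoids $B$. Hence all these sets of violators have fewer than $w$ points, except with probability $Ke^{-qw}$.

Now condition also on $B$. A transcript then determines the successive sets $U$, and therefore the set of points of $S_i$ that are heavy at some landmark step. For an actual run, this set avoids $B\cup B'$, by step 1. Each point of $S_i\setminus B$ belongs to $B'$ independently with probability at least $q$. So the same union bound applies to (V3).

Over all $\ell t$ blocks, the failure probability is at most $2K\ell te^{-qw}=n^{-3}$. Outside this event,
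$$|T_i|=O\big(t\varepsilon^{-1}(h+w)\big)=O\big(t^2hL(1+z/\ell)/\varepsilon\big),$$
which is the stated bound. ∎

**Theorem 2.** *For every metric space and every $\ell$, with high probability the above algorithm emits coresets of size $O(k(1+z/\ell)\varepsilon^{-1}\log^7n)$ and returns a $(3+\varepsilon)$-approximation for $k$-center with $z$ outliers.*

*Proof.* Assume the events of Lemma 5. By Lemma 6, every plan has scale at least $r^*/3$. By Lemma 7, some plan has scale $\hat r$. So a plan of smallest scale $r\le\hat r$ exists. By Lemma 6, its centers cover all but $z$ points within distance $3\hat r\le(3+\varepsilon)r^*$.

Lemma 8 bounds the coreset size. The total failure probability, including the bound on the sizes of the $S_i$, is at most $6n^{-3}\le1/n$. ∎

Choosing $\ell=\lceil\sqrt{n/k}\,\rceil$ gives the following bound.

**Corollary 2.** *With high probability, the algorithm attains ratio $3+\varepsilon$ with local memory $O((\sqrt{nk}+kz)\,\varepsilon^{-1}\log^7n)$.*

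For $z\le\sqrt{n/k}$, this is the ratio and memory bound of the randomized algorithm of [4], with $(24/\varepsilon)^D$ replaced by $\varepsilon^{-1}\operatorname{polylog}n$. The price is the running time of the second round. We have not optimized the power of the logarithm. The bound on the coreset size can be made deterministic by letting a reducer abort when it exceeds that bound.

## 4 Lower bound

We now show that the constant 3 cannot be improved. Let $z=0$, $k\ge4$, $\ell\ge3$ and $s\ge k$. Consider a partition algorithm for which $|T|\le\ell s$ always holds. We allow it to output any points of $S$, even ones that the last reducer has not received. Set
$$g=\Big\lfloor\frac{k-1}3\Big\rfloor,\qquad\mu=\Big\lceil\frac{10^7s}g\Big\rceil,\qquad M=\ell\mu,\qquad\beta=\frac1{100\mu}.$$

**The instance.** A *star* consists of a hub and some leaves. The leaves are at distance 1 from the hub and at distance 2 from one another. Points of different stars are at distance 3.

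Take $2g$ stars with $M$ leaves each, and pair them into $g$ *gadgets*. Place the remaining points in $k-3g$ further stars. This is possible whenever $n\ge C\ell s$, for an absolute constant $C$.

Independently in each gadget, choose one of the $2M$ leaves uniformly and call it the *impostor*. Raise its distance from its hub to 3. Raise its distance from each other leaf of its star to 3, independently with probability $\beta$.

All distances lie in $\{1,2,3\}$, and two points at distance 1 from a common point are at distance 2. So the result is a metric. The hubs and the impostors form $k$ centers of radius 1, so $r^*=1$, and beating ratio 3 means finding a solution of radius at most 2. The algorithm has one spare center per gadget, but it will usually not know which star needs it.

**The view.** Fix the random bits of the algorithm. We reveal information in two stages.

1. Reveal the partition and all distances within each $S_i$. This determines $T$. A gadget is *exposed* if one of its raised distances has been revealed.
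2. For each remaining gadget, reveal whether its impostor belongs to $T$. If it does, that gadget is exposed too.

Exposed gadgets are revealed completely. The resulting *view* determines all distances within $T$, and hence the output $X$.

For a fixed partition, the event of obtaining a given view is an intersection of events, one for each gadget. So the gadgets remain independent given the view. An unexposed gadget is conditioned only on having no raised distance within a subset $S_i$ and on having its impostor outside $T$.

For a leaf $x$ of a gadget, let $w(x)$ be the probability that the gadget is not exposed in the first stage, given the partition and given that $x$ is the impostor. If $x$ shares a subset with its hub, then $w(x)=0$. Otherwise $w(x)=(1-\beta)^{y-1}$, where $y$ is the number of leaves of its star in its subset. In a gadget that is unexposed after the first stage, the impostor is distributed proportionally to $w$. If the gadget is still unexposed after the second stage, the same holds with the points of $T$ removed.

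For a star in a gadget, let $y_i$ be the number of its leaves in $S_i$. Call the star *balanced* if $\sum_i|y_i-\mu|\le M/12$.

**Lemma 9.** *A star is unbalanced with probability at most $1/200$. If it is balanced, then for every $i$ it has at least $M/4$ leaves $x\notin S_i$ with $w(x)\ge1/2$.*

*Proof.* Each $y_j$ has mean $\mu$ and variance at most $\mu$, so $\mathbb E\sum_j|y_j-\mu|\le\ell\sqrt\mu$. By Markov's inequality, the star is unbalanced with probability at most $12/\sqrt\mu\le1/200$.

For the second claim, discard $S_i$, the subset containing the hub, and all subsets with $y_j>2\mu$. Since $y_j\mathbf 1_{y_j\le2\mu}\ge\mu-|y_j-\mu|$, at least $(\ell-2)\mu-M/12\ge M/4$ leaves remain. Each has $w(x)\ge(1-\beta)^{2\mu}\ge1/2$. ∎

Call a gadget *spoiled* if it has an unbalanced star, is exposed, or has more than $M/8$ leaves in $T$. The view determines which gadgets are spoiled.

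**Lemma 10.** *With probability at least $0.15$, fewer than $0.45g$ gadgets are spoiled.*

*Proof.* We bound the expected number of spoiled gadgets of each kind.

- By Lemma 9, at most $g/100$ have an unbalanced star.
- A gadget is exposed in the first stage with probability at most $1/\ell+\beta\mu\le1/3+1/100$.
- At most $8\ell s/M\le g/100$ gadgets have more than $M/8$ leaves in $T$.
- Condition on the first stage. An unexposed gadget with two balanced stars has total weight at least $M/4$. So its impostor lies in $T$ with probability at most $4/M$ times the number of its leaves in $T$. These probabilities sum to at most $4\ell s/M\le g/100$.

The expected total is less than $0.38g$, and Markov's inequality gives the claim. ∎

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $k\ge4$, $\ell\ge3$, $s\ge k$ and $n\ge C\ell s$. For every partition algorithm with $|T|\le\ell s$, there is an $n$-point instance of $k$-center on which it returns radius at least $3r^*$ with probability at least $c\min\{1,k^2/s\}$.*

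*Proof.* Fix a view with fewer than $0.45g$ spoiled gadgets. If some star contains no point of $X$, the radius is 3.

Otherwise, the gadgets contain at most $3g$ centers in total and at least two each. So at most $g/2$ gadgets contain four or more centers, and at least $g/20$ unspoiled gadgets contain at most three. Each of the latter has a star with exactly one center $v$.

By Lemma 9, this star has at least $M/4-M/8=M/8$ leaves of weight at least $1/2$ that lie neither in $T$ nor in the subset containing $v$. The total weight of the gadget is at most $2M$. So, given the view, the impostor is one of these leaves with probability at least $1/32$.

In that case its distance from $v$ is 3 with probability at least $\beta$. This is certain if $v$ is the hub, and otherwise the view places no condition on that distance. All other centers lie in other stars. Hence each of these gadgets, independently, forces radius 3 with probability at least $\beta/32$.

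By Lemma 10, the algorithm returns radius 3 with probability at least
$$0.15\,\big(1-e^{-g\beta/640}\big).$$
Since $g\ge k/6$ and $\mu=O(s/g)$, we have $g\beta=\Omega(k^2/s)$. The bound holds for every choice of the algorithm's random bits, so by averaging it holds for some fixed instance. ∎

**Corollary 3.** *Let $k\ge4$, $\ell\ge3$, $n\ge C\ell k$ and $\delta<c$. A partition algorithm that attains a ratio below 3 with probability at least $1-\delta$ on every instance needs coresets of size $\Omega(\min\{n/\ell,\ k^2/\delta\})$. In particular, success with high probability requires size $\Omega(n/\ell)$.*

*Proof.* Let $s$ bound the coreset size. If $s\le k$, Theorem 3 applied with size $k$ gives failure probability at least $c>\delta$. So $s>k$, and Theorem 3 implies that either $n<C\ell s$ or $ck^2/s\le\delta$. ∎

**Remark.** A random partition does not help the algorithm that selects a fixed number $\tau\ge3$ of points from each subset by GMM and then runs GMM on their union, even if each run starts from a uniformly random point.

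Let $k=3$ and $0<\eta<1/2$. On a line, place the points $0$, $1$, $p=4-2\eta$ and $100$, together with $m$ points in $(2-2\eta,2-\eta)$. Attach $N$ leaves to the point $100$ by unit edges, and take the resulting tree metric. The centers $1$, $p$ and $100$ give radius 1.

Let $m$, and then $N$, be large. With probability close to 1, every subset contains one of the $m$ points and at least $\tau$ leaves, and its run starts from a leaf. With probability $(1-1/\ell)^2$, the subset containing $p$ contains neither $0$ nor $1$. When both events occur, each run selects the leftmost point of its subset and otherwise only leaves. With probability $1-1/\tau$, the final run then starts from a leaf, selects $0$, and selects another leaf. This leaves $p$ at distance $4-2\eta$.

## 5 Conclusions

For partition algorithms in general metric spaces, a random partition lowers the best ratio attainable with high probability from 4 to 3. Coresets of size nearly linear in $k$ suffice to approach this threshold, and the same construction handles outliers. Going below 3 requires something more, such as the bound on the doubling dimension used in [4].

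Three questions remain open. We do not know whether the guarantees of Theorem 2 can be obtained in polynomial time, or whether the term $kz$ in Corollary 2 can be reduced to $z$. Finally, Theorem 3 does not exclude a ratio below 3 with constant success probability and coresets of size $k^2$ or larger.
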